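# Two voters suffice: identifying the expert in a concentric Mallows mixture from one pair of top-$k$ rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

An expert and a non-expert each report one top-$k$ ranking, drawn from Mallows models with the same unknown consensus. Can we tell which of the two is the expert? With Gaussian noise, or with Mallows noise under the Cayley or Hamming distance, no rule beats a coin toss in the worst case. We show that under Kendall's distance a parameter-free rule succeeds with error exponentially small in $k$, and that the single pair also determines both dispersions. The rule counts the places where one voter writes $abcd$ and the other writes $bdac$. For every fixed ratio of the dispersions, we then find the minimax error up to $o(1)$ as $k\to\infty$, uniformly in the number of items $n$ and in the noise level. For complete rankings with dispersions $\theta_g>\theta_b$, the error vanishes exactly when $n^{9/8}\theta_b\to\infty$ and $ne^{-2\theta_g-\theta_b}\to\infty$.

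## 1 INTRODUCTION

Rankings are often collected from sources of unequal quality, and each source usually reports only its best $k$ items. The Mallows model [11] describes a source by a consensus ranking $\sigma_0$ and a dispersion $\theta$, where a larger $\theta$ means a more accurate source. Collas and Irurozki [5] call a mixture of such models *concentric* when its components share $\sigma_0$. They separate experts from non-experts by the mean distance from each ranking to the others.

**Motivating problem.** Suppose that there are only two voters, for instance two search engines answering the same query, and no ground truth. Each is exactly as far from the other, so distances cannot say which is better.

In the usual noise models nothing else can either. For two Gaussian measurements of an unrestricted mean, the only translation-invariant information is their difference, whose law depends on the sum of the variances. Permutations do not commute, however, so the discrepancy between two rankings might remember which side contributed more noise. We ask whether it does, and how long the lists must be for this to show.

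**Contributions.**

- We locate the information. Pairs whose relative order avoids the patterns $2413$ and $3142$ carry none, while isolated occurrences of these patterns are independent votes biased towards the expert.
- For fixed dispersions, we identify the expert and estimate both dispersions from one pair of lists. Hence concentric mixtures can be separated from any number $m\ge2$ of voters.
- For a fixed ratio of dispersions, we determine the asymptotic minimax error at every noise level, with exact constants.

**Related work.** The separation theorem of [5] assumes that the expected distances of the two components to $\sigma_0$ differ by a factor greater than two. At fixed dispersions it asks for at least of order $n^4/k^2$ voters. Meir et al. [13] extend the mean-distance principle to general domains, and their score also ties when there are two voters. For binary labels with symmetric errors, identifying reliabilities requires three informative workers [3]. Algorithms for general Mallows mixtures [10, 12] use many rankings from each component. We know of no earlier result on telling two Mallows voters apart.

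Several of our tools have precedents. Cutting Mallows permutations into independent blocks is standard [1, 2]. Wei [16] proved that the weak-order interval below a separable permutation is rank-symmetric. This is the lowest-degree part of our Lemma 2(b), and we use the same induction. The density $u_\theta$ of Section 4.2 is Starr's limit of Mallows permutations [14], and Jin [9] showed that the density $\omega$ there describes the product of two of them. Those are laws of large numbers, whereas a testing bound needs an approximation in total variation, which Lemma 9 supplies. It complements Turvey's theorem [15] that a nondegenerate Mallows law on four or more items is never exactly the ranking law of independent scores.

Section 2 states the problem, Section 3 describes the law of a pair of rankings, and Section 4 contains the main results. Section 5 gives examples and Section 6 concludes. All proofs are in the supplementary material.

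## 2 PRELIMINARIES

We write rankings as lists, best item first. Let $e=12\cdots n$, let $d$ be Kendall's distance, and put $\ell(v)=d(e,v)$. Write
$$[j]_q=1+q+\dots+q^{j-1},\qquad \psi_n(q)=\prod_{j\le n}[j]_q .$$
With $q=e^{-\theta}$, the model $M(\sigma_0,\theta)$ gives $\sigma$ probability $q^{d(\sigma,\sigma_0)}/\psi_n(q)$.

Let $V_j$ count the items that $\sigma$ places after position $j$ although $\sigma_0$ prefers them to the item in position $j$. These variables are independent [7], with
$$P(V_j=v)=q^v/[n-j+1]_q,\qquad 0\le v\le n-j. \tag{1}$$

Voters 1 and 2 hold independent rankings $A\sim M(\sigma_0,\theta_1)$ and $B\sim M(\sigma_0,\theta_2)$, and we see the first $k$ items of each. Throughout, $p=e^{-\theta_1}$ and $q=e^{-\theta_2}$ lie in $(0,1)$.

Given $\theta_g>\theta_b$, the two hypotheses are $(\theta_1,\theta_2)=(\theta_g,\theta_b)$ and $(\theta_1,\theta_2)=(\theta_b,\theta_g)$. The *error* of a possibly randomized rule is its probability of naming the wrong expert, maximized over the hypothesis and over $\sigma_0$. Let $\varepsilon^*$ be the smallest possible error.

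The *relative order* $w\in S_n$ is defined by $B_j=A_{w_j}$. Its visible part is
$$W_k=\{(i,j): i,j\le k,\ A_i=B_j\}.$$
For $v\in S_m$, define
$$F_{p,q}(v)=\sum_{\pi\in S_m}p^{d(\pi,e)}q^{d(\pi,v)} .$$

**Lemma 1.** *For every $\sigma_0$, the relative order has law $F_{p,q}(w)/(\psi_n(p)\psi_n(q))$, and $F_{q,p}(w)=F_{p,q}(w^{-1})$. Moreover, $\varepsilon^*=(1-\mathrm{TV})/2$, where $\mathrm{TV}$ is the total variation distance between the laws of $W_k$ under the two hypotheses. This is also the Bayes error when the hypothesis and $\sigma_0$ are independent and uniform.*

The lemma holds for any distance that is invariant under renaming the items. The Cayley and Hamming distances are invariant on both sides [6]. For them, the substitution $\pi\mapsto\pi^{-1}w$ gives $F_{p,q}=F_{q,p}$, so $\varepsilon^*=1/2$ for all $n$ and $k$. From now on, $d$ is Kendall's distance.

## 3 PAIRS OF RANKINGS UNDER THE MALLOWS MODEL

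Call $s\in\{0,\dots,n\}$ a *cut point* if the first $s$ items of $A$ and of $B$ form the same set. Consecutive cut points delimit *segments*. The *pattern* of a segment is the relative order of the two rankings on it. It is *indecomposable*, meaning that it has no interior cut point. All segments contained in the first $k$ positions can be read from the two lists.

**Lemma 2.**

*(a) The law of the cut points is unchanged when the voters are exchanged. Given the cut points, the patterns are independent, and a segment of length $m$ has law $\mu_m(v)\propto F_{p,q}(v)$ on the indecomposable $v\in S_m$.*

*(b) If $v$ avoids $2413$ and $3142$, then $F_{p,q}(v)=F_{q,p}(v)$.*

Thus the problem is hopeless for $n\le3$. For four items, exactly two patterns remain.

**Lemma 3.**
$$F_{p,q}(2413)-F_{p,q}(3142)=(q-p)\,pq\,(1-pq)(1-p^2)(1-q^2).$$

The right side has the sign of $\theta_1-\theta_2$ for all parameter values. Call a segment a *twist* if its pattern is $2413$ or $3142$. Equivalently, one voter lists its items as $abcd$ and the other as $bdac$.

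> **Algorithm 1: twist vote.**
> 1. Find the segments contained in the first $k$ positions.
> 2. For each twist, give one point to the voter who wrote $abcd$.
> 3. Name the voter with more points, breaking ties by a fair coin.

The algorithm takes $O(k\log k)$ time and uses neither $n$ nor the dispersions. Given the locations of the twists, the points are independent and identically biased towards the better voter. When $\theta_1=\theta_2$ they are fair coins, so they also give an exact sign test of equal expertise.

## 4 IDENTIFIABILITY FROM TWO VOTERS

### 4.1 Recovering the expert and both dispersions

**Theorem 4.** *Let $\Theta\subset(0,\infty)$ be compact and let $\eta>0$. There are $C,c>0$ such that, for all $n\ge k$, all $\sigma_0$ and all $\theta_1,\theta_2\in\Theta$, the following hold.*

*(a) If $|\theta_1-\theta_2|\ge\eta$, the twist vote errs with probability at most $Ce^{-ck}$.*

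*(b) An explicit estimator, computed from the two lists alone, satisfies $\max_i|\hat\theta_i-\theta_i|\le\eta$ with probability at least $1-Ce^{-ck}$.*

**Corollary 5.** *Suppose that the dispersions of a concentric mixture lie in $\Theta$ and are pairwise at least $\eta$ apart. For every $m\ge2$, a sample of $m$ top-$k$ rankings can be partitioned exactly into its components with probability at least $1-Cme^{-ck}$, where $C,c>0$ depend only on $\Theta$ and $\eta$.*

### 4.2 The optimal error at every noise level

Theorem 4 cannot hold uniformly over all dispersions. Very accurate voters produce too few twists, and very noisy voters produce almost unrelated lists. The first effect is measured by
$$\Lambda_{\rm sharp}=\tfrac12\,k\,e^{-2\theta_g-\theta_b}.$$

For the second, put $a=n\theta_g/2$ and $b=n\theta_b/2$, and define
$$\omega_0=\frac{ab\,(\coth a+\coth b)}{n(a+b)},$$
$$\Delta=\frac{4ab(a^2-b^2)}{n}\sum_{j\ge1}\frac{\pi^2j^2}{(\pi^2j^2+a^2)(\pi^2j^2+b^2)(\pi^2j^2+(a+b)^2)} .$$
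With $g(s,t)=(s-t)(1-s-t)(1-2s)(1-2t)$, let
$$\varphi(\kappa)=\frac6{\kappa^4}\left[\int_0^\kappa\!\!\int_0^\kappa g^2\,dt\,ds+\frac2{1-\kappa}\int_0^\kappa\Big(\int_0^\kappa g\,dt\Big)^2ds\right].$$
Since $\int_0^1g\,dt=0$, the function $\varphi$ extends to a positive continuous function on $[0,1]$, with $\varphi(0)=1$ and $\varphi(1)=1/175$. Set
$$\Lambda_{\rm noisy}=\tfrac1{24}\,\omega_0\Delta^2k^4\varphi(k/n).$$

Let $\Phi$ be the standard normal distribution function.

**Theorem 6.** *Fix $\rho>1$ and let $\theta_g=\rho\theta_b$. As $k\to\infty$,*
$$\varepsilon^*=\Phi\Big(-\sqrt{\min\{\Lambda_{\rm noisy},\Lambda_{\rm sharp}\}}\Big)+o(1),$$
*uniformly over $n\ge k$ and $\theta_b>0$.*

**Corollary 7.** *In this setting, $\varepsilon^*\to0$ if and only if*
$$\min\Big\{k^4\theta_b^3\min(1,n\theta_b)^5,\ \ ke^{-2\theta_g-\theta_b}\Big\}\to\infty ,$$
*and $\varepsilon^*\to1/2$ if and only if this minimum tends to $0$. For $k=n$, the first entry diverges exactly when $n^{9/8}\theta_b\to\infty$.*

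Two parameter-free rules attain the optimum over large parts of the range. One is the twist vote. The other, the *position rule*, names voter 1 when
$$T=\sum_{(i,j)\in W_k}(i-j)$$
is positive and voter 2 when it is negative, with a fair coin for ties. Perhaps surprisingly, it names the voter who places the common items *further down*.

**Proposition 8.** *In the setting of Theorem 6, the twist vote has error $\varepsilon^*+o(1)$ if $\theta_b$ stays bounded away from $0$. The position rule has error $\varepsilon^*+o(1)$ if $k=o(\min\{n,1/\theta_b\})$.*

For noisy voters, the proof reduces the two rankings to an independent sample. For $x,t\in[0,n]$, put $z=n\theta/4$, $\xi=1-2x/n$ and $\tau=1-2t/n$. Define
$$u_\theta(x,t)=\frac{z\coth z}{n\,(\cosh z\xi\cosh z\tau-\coth z\,\sinh z\xi\sinh z\tau)^2}, \tag{2}$$
$$\omega(x,y)=\int_0^nu_{\theta_1}(x,t)\,u_{\theta_2}(y,t)\,dt .$$
For each voter separately, draw $n$ independent uniform points in $[0,n]$, and *stamp* position $j$ with the $j$th smallest. Item $i$ thereby receives two stamps $(X_i,Y_i)$.

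**Lemma 9.** *Let $\sigma_0$ be uniform, let $\theta_1,\theta_2\le1$, and let $0<K\le n$. The law of $(X_i\wedge K,Y_i\wedge K)_{i\le n}$ is within total variation distance $5\sqrt{(\theta_1+\theta_2)K}$ of the law it would have if the pairs $(X_i,Y_i)$ were independent with density $\omega/n$.*

## 5 WORKED EXAMPLES

The following values come from the formulas above, not from simulation.

**Moderate noise.** For $p=1/4$ and $q=1/2$, a twist points to the expert with probability about $0.514$. The evidence from one twist is weak, so Theorem 4 is a statement about long lists.

**Short lists from a large catalogue.** Let $\theta_g=2\theta_b$, $n\theta_b\to\infty$ and $k\theta_b\to0$. Then $\omega_0\sim2\theta_b/3$ and $\Delta\sim\theta_b/10$, so
$$\varepsilon^*=\Phi\big(-k^2\theta_b^{3/2}/60\big)+o(1).$$
The expert becomes identifiable at $k\asymp\theta_b^{-3/4}$, when the lists still share only a vanishing fraction of their items.

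**Almost uniform complete rankings.** For $k=n$ and $n\theta_b\to0$,
$$\Lambda_{\rm noisy}\sim\frac{n^9\,\theta_g^2\theta_b^2(\theta_g^2-\theta_b^2)^2}{4200\cdot360^2}.$$

## 6 CONCLUSIONS

Two Mallows voters reveal their individual accuracies through the shape of their disagreement, without a third voter or any ground truth. For a fixed ratio of dispersions, we have determined exactly when the expert can be recognized, and with what limiting error.

The effect depends on the choice of distance. It remains open to characterize the distances for which it occurs, and to extend Theorem 6 to ratios that tend to one or to infinity.

---

# Supplementary Material

We write $F=F_{p,q}$.

## A Proof of Lemma 1

Rename each item by its position in $A$. This turns $(A,B,\sigma_0)$ into $(e,w,\pi)$ and preserves distances. For fixed $\sigma_0$, the map $(A,B)\mapsto(w,\pi)$ is a bijection, so summing over $\pi$ gives the law of $w$. Exchanging the voters inverts $w$, which gives $F_{q,p}(w)=F_{p,q}(w^{-1})$.

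The pairs of lists with a given $W_k$ form one orbit under renaming. When $\sigma_0$ is uniform, the conditional law on this orbit is uniform under both hypotheses. Hence $W_k$ is sufficient, and the Bayes error is $(1-\mathrm{TV})/2$. This is a lower bound for $\varepsilon^*$.

The likelihood ratio test based on $W_k$, with fair tie-breaking, attains the bound. Its probability of error does not depend on $\sigma_0$, and by symmetry it is the same under both hypotheses. ∎

## B Proofs of Lemmas 2 and 3

**Lemma 2.** For $v\in S_m$ and $v'\in S_{m'}$, let $v\oplus v'$ be the list $(v,\,v'+m)$ and let $v\ominus v'$ be the list $(v+m',\,v')$.

A ranking $\pi$ is specified by its restrictions to the two groups of items and by an interleaving $I$. The number $s(I)$ of cross pairs on which $\pi$ disagrees with $e$ depends only on $I$. Therefore
$$F(v\oplus v')=F(v)F(v')\sum_I(pq)^{s(I)},\qquad F(v\ominus v')=F(v)F(v')\sum_Ip^{s(I)}q^{mm'-s(I)}. \tag{3}$$

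By the first identity, $F(v_1\oplus\dots\oplus v_r)$ equals $\prod_i F(v_i)$ times a factor depending only on the lengths and on $pq$. Inversion preserves cut points, so (a) follows.

Reversing $I$ replaces $s(I)$ by $mm'-s(I)$. Thus both sums in (3) are symmetric in $p$ and $q$. The permutations avoiding $2413$ and $3142$ are exactly those built from single items by $\oplus$ and $\ominus$ [4]. Induction gives (b). ∎

We record one consequence. Given only that $s$ and $s+m$ are cut points, the relative order between them has law $F(v)/(\psi_m(p)\psi_m(q))$. Hence
$$P(\text{positions }s+1,\dots,s+m\text{ form a segment with pattern }v)\le F(v). \tag{4}$$

**Lemma 3.** The list $2413$ inverts the pairs $12,14,34$. If $\pi$ inverts $i$ of these and $j$ of the other three, it contributes $p^{i+j}q^{3-i+j}$ to $F(2413)$. The rankings with $i+j\le3$ are as follows.

| $(i,j)$ | $\pi$ | $(i,j)$ | $\pi$ |
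|---|---|---|---|
| (0,0) | 1234 | (0,2) | 1342, 3124 |
| (1,0) | 2134, 1243 | (3,0) | 2413 |
| (0,1) | 1324 | (2,1) | 2341, 4123 |
| (2,0) | 2143 | (1,2) | 1432, 3214 |
| (1,1) | 1423, 2314 | (0,3) | 3142 |

Reversal maps $(i,j)$ to $(3-i,3-j)$ and supplies the rest. Thus
$$\begin{aligned}F(2413)={}&q^3+p(2q^2+q^4)+p^2(q+2q^3+2q^5)+p^3(1+2q^2+2q^4+q^6)\\&+p^4(2q+2q^3+q^5)+p^5(q^2+2q^4)+p^6q^3 .\end{aligned}$$

Since $3142$ is the inverse of $2413$, exchanging $p$ and $q$ gives $F(3142)$. The difference is
$$pq^2(1-q^2)(1-p^4)-p^2q(1-p^2)(1-q^4),$$
which factors as stated. ∎

## C Proofs of Theorem 4 and Corollary 5

**There are many twists.** Let $V_j$ and $V_j'$ be the variables (1) of the two voters, and put $M_j=\max(V_j,V'_j)$. For $0\le s\le k-4$, let $E_s$ be the event that

- $M_j\le s-j$ for all $j\le s$,
- $(V_{s+1},\dots,V_{s+4})=(0,0,0,0)$, and
- $(V'_{s+1},\dots,V'_{s+4})$ is $(1,2,0,0)$ or $(2,0,1,0)$.

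On $E_s$, both lists begin with the $s$ best items of $\sigma_0$, and the next four positions form a twist. By (1),
$$P(E_s)\ge\alpha:=2q^3(1-p)^4(1-q)^4\prod_{i\ge1}(1-p^i)(1-q^i). \tag{5}$$

Let $N$ count the twists contained in the first $k$ positions. Define $E_s^R$ like $E_s$, but impose the first condition only for $j>s-R$. If $E_s^R$ holds and $E_s$ fails, some $j$ satisfies $M_j>s-j\ge R$. A given $j$ does so for at most $M_j$ values of $s$. Hence
$$N\ge\sum_s\mathbf 1\{E_s^R\}-\sum_{j\le k}M_j\mathbf 1\{M_j>R\}.$$

Since $P(M_j\ge v)\le p^v+q^v$, we can choose $R$, depending only on $\Theta$, so that each term of the second sum has mean at most $\alpha/8$. These terms are independent and have exponential tails. By Chernoff's bound, their sum is at most $\alpha k/4$ except with probability $Ce^{-ck}$.

Changing one pair $(V_j,V_j')$ changes the first sum by at most $R+4$. By the bounded differences inequality [8], that sum is at least $\alpha k/2$ except with probability $Ce^{-ck}$. Thus
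$$P(N<\alpha k/4)\le Ce^{-ck}. \tag{6}$$

**Part (a).** Given the cut points and the locations of the twists, the $N$ votes are independent. By Lemma 3 and compactness, each is correct with probability at least $1/2+c'$ for some $c'>0$. Apply (6) and Hoeffding's inequality.

**Part (b).** By (3),
$$r_2:=\frac{\mu_4(4132)}{\mu_4(4123)}=\frac{F(132)}{F(123)}=\frac{p+q}{1+pq},$$
$$r_3:=\frac{\mu_4(4321)}{\mu_4(4132)}=\frac{F(321)}{F(132)}=\frac{p^2+pq+q^2}{1+pq+p^2q^2}<1 .$$
It follows that
$$\frac{pq}{(1+pq)^2}=\frac{r_2^2-r_3}{1-r_3},\qquad p+q=r_2(1+pq).$$
The function $y/(1+y)^2$ is strictly increasing on $(0,1)$. These equations therefore determine $pq$ and $p+q$, and hence $\{p,q\}$ as the roots of a quadratic.

To define the estimator, replace $\mu_4$ by the pattern frequencies of the visible segments of length four, and replace a negative discriminant by zero. Give the larger estimated dispersion to the winner of the twist vote. Return any value if the formulas are undefined.

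The unordered estimate is a uniformly continuous function of the frequencies near the compact set of true laws $\mu_4$. By Lemma 2(a), (6) and Hoeffding's inequality, it is accurate to $\eta/2$ except with probability $Ce^{-ck}$. If $|\theta_1-\theta_2|\ge\eta/2$, part (a) controls the assignment. Otherwise a wrong assignment costs at most $\eta/2$. ∎

**Corollary 5.** Condition on the component labels. Estimate each voter's dispersion to accuracy $\eta/5$, using any other voter as a partner. Group together the voters whose estimates differ by less than $\eta/2$, and take a union bound. ∎

## D Proof of Lemma 9

For one voter with dispersion $\theta$, put
$$G(x,t)=\frac1\theta\log\Big(1+\frac{(e^{\theta t}-1)(e^{\theta(n-x)}-1)}{e^{\theta n}-1}\Big),\qquad h(x)=\frac{\theta}{1-e^{-\theta(n-x)}},$$
and let $S=\partial_tG$. Direct differentiation and comparison with (2) give
$$\partial_xG=-\frac h\theta\,(1-e^{-\theta G}),\qquad u_\theta=-\partial_xS=h\,e^{-\theta G}S. \tag{7}$$
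The boundary values are $G(0,t)=t$, $G(x,n)=n-x$ and $G(n,t)=G(x,0)=0$. So $u_\theta$ integrates to one in each variable, and the same holds for $\omega$.

Give the items independent uniform labels $Z_i\in[0,n]$, and let $\sigma_0$ sort them increasingly. We compare two models in which the voters list the items during the time interval $[0,n)$. In both, the voters are independent given the labels.

**Model $Q$.** Each unlisted item $i$ is listed at rate $\lambda_i(x)=h(x)e^{-\theta G(x,Z_i)}$, independently of the other items. By (7), its listing time has density $u_\theta(\cdot,Z_i)$ and survival function $S(\cdot,Z_i)$. The pairs of listing times are therefore independent with density $\omega/n$. In particular, the times of each voter form a uniform sample.

**Model $P$.** Item $i$ is listed at rate $\lambda_i'(x)=h(x)e^{-\theta D_i(x)}$, where $D_i(x)$ counts the unlisted items with a smaller label. All items are listed before time $n$, because $\int_0^nh=\infty$.

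When $r$ items remain, the total rate is $h(x)[r]_{e^{-\theta}}$, and the next item is chosen according to (1) regardless of the time. So the two rankings have exactly the required Mallows laws. Moreover, the pair of rankings and the two sorted sequences of times are three independent objects.

**Relative entropy.** Suppose first that $K<n$, and observe the labels and both processes up to time $K$. A path has density equal to the product of the rates at its jumps, times the exponential of minus the integrated total rate. Hence one voter contributes
$$\int_0^KE_Q\sum_{i\text{ unlisted}}\lambda_i\Big(\log\frac{\lambda_i}{\lambda_i'}-1+\frac{\lambda_i'}{\lambda_i}\Big)dx \tag{8}$$
to $\mathrm{KL}(Q\|P)$.

Under $Q$, given $Z_i=t$ and that $i$ is unlisted at time $x$, we have $D_i\sim\mathrm{Bin}(n-1,G/n)$ with $G=G(x,t)$. The logarithm in (8) equals $\theta(D_i-G)$, which has nonpositive mean. Also,
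$$E\,e^{\theta(G-D_i)}\le\exp\Big(\theta G-\tfrac{n-1}{n}G(1-e^{-\theta})\Big)\le e^{\theta+\theta^2G/2}.$$
Substituting $v=G(x,t)$, so that $dv=S\,dt$, bounds the integrand of (8) by
$$\int_0^{n-x}h(x)e^{-\theta v}\big(e^{\theta+\theta^2v/2}-1\big)dv\le\frac{e^\theta}{1-\theta/2}-1\le5\theta .$$
For the first inequality, note that $h(x)e^{-\theta v}$ is the density of an exponential variable conditioned to be at most $n-x$. Removing the conditioning increases the mean of an increasing function. The second inequality holds on $[0,1]$ by convexity.

By Pinsker's inequality, the two models are within total variation distance $\delta=\sqrt{5(\theta_1+\theta_2)K/2}$. Letting $K\uparrow n$ covers the case $K=n$.

In particular, under $P$ the sorted times of each voter, censored at $K$, are within $\delta$ of censored uniform stamps. By independence, replacing both sequences by stamps costs at most $2\delta$. The total is $3\delta\le5\sqrt{(\theta_1+\theta_2)K}$. ∎

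## E Preliminaries for the noisy regime

In this section $\theta_2=\theta$ and $\theta_1=\rho\theta$. Implied constants may depend on $\rho$. Exchanging the voters replaces $\omega(x,y)$ by $\tilde\omega(x,y)=\omega(y,x)$.

**Lemma 10.**

*(a) We have $\omega(0,0)=\omega_0$ and $(\partial_x-\partial_y)\log\omega(0,0)=\Delta$. Moreover,*
$$\omega_0\asymp\max(\theta,1/n),\qquad\Delta\asymp\theta\min(1,n\theta)^3. \tag{9}$$

*(b) If $R\le n$ and $\theta R\to0$, then uniformly on $[0,R]^2$,*
$$\omega=\omega_0(1+o(1)),\qquad \omega-\tilde\omega=\omega_0\Delta\big[n\,g(x/n,y/n)+o(|x-y|)\big].$$

**Proof of (a).** Since $h'/h=h-\theta$, equation (7) gives
$$\partial_x\log u_\theta=2h(1-e^{-\theta G})-\theta. \tag{10}$$
For voter 1 at $x=0$, we obtain
$$u_{\theta_1}=\frac{ae^{a\tau}}{n\sinh a},\qquad\partial_x\log u_{\theta_1}=\frac{2a}n\cdot\frac{\cosh a-e^{a\tau}}{\sinh a}.$$
The mean of $e^{s\tau}$ over $\tau\in[-1,1]$ is $\sinh(s)/s$. Integration therefore gives $\omega(0,0)=\omega_0$ and
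$$\partial_x\log\omega(0,0)=\frac{2a}{n(2a+b)}\big[a\coth a-(a+b)\coth(a+b)\big]. \tag{11}$$

By the expansion $s\coth s=1+2\sum_{j\ge1}s^2/(s^2+\pi^2j^2)$, the right side equals
$$-\frac{4ab}n\sum_{j\ge1}\frac{\pi^2j^2}{(\pi^2j^2+a^2)(\pi^2j^2+(a+b)^2)}.$$
Subtracting the same expression with $a$ and $b$ exchanged gives $\Delta$.

Both $n\omega_0$ and $n\Delta$ are positive continuous functions of $n\theta$. As $n\theta\to0$,
$$n\omega_0\to1,\qquad n\Delta\sim\tfrac2{45}ab(a^2-b^2). \tag{12}$$
As $n\theta\to\infty$, the definition of $\omega_0$ and (11) give
$$\omega_0\sim\frac{\theta_1\theta_2}{\theta_1+\theta_2},\qquad\Delta\sim\frac{\theta_1\theta_2(\theta_1-\theta_2)}{(2\theta_1+\theta_2)(\theta_1+2\theta_2)}.$$
This proves (9).

**Proof of (b).** Passing to subsequences, we may assume that either $n\theta$ is bounded away from zero or $n\theta\to0$.

In the first case $R/n\to0$, so $n\,g(x/n,y/n)=(x-y)(1+o(1))$. For both voters, $h=O(\theta)$ on $[0,R]$. Equations (7) and (10) then give $|\partial_xu|\le C\theta u$ and $|\partial_x^2u|\le C\theta^2u$. Hence $\omega=\omega_0(1+O(\theta R))$, and all second derivatives of $\omega$ are $O(\theta^2\omega_0)$. Integrating along the segment from $(y,x)$ to $(x,y)$ gives
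$$\omega-\tilde\omega=(x-y)\,\omega_0\big(\Delta+O(\theta^2R)\big).$$
This suffices, because $\Delta\asymp\theta$.

In the second case, (2) is jointly analytic near $z=0$, uniformly for $\xi,\tau\in[-1,1]$. Write $nu_\theta=1+\sum_{j\ge1}z^jU_j(\xi,\tau)$. Expansion gives
$$U_1=2\xi\tau,\qquad U_3=\tfrac43\xi\tau-\tfrac83\xi\tau(\xi^2+\tau^2)+4\xi^3\tau^3 .$$
Every $U_j$ has mean zero in $\tau$. It also has the parity of $j$ in $\tau$, since (2) is invariant under $(z,\tau)\mapsto(-z,-\tau)$.

Put $\zeta=1-2y/n$, and let $\langle\cdot\rangle$ denote the mean over $\tau\in[-1,1]$. Then
$$n\omega=1+\sum_{i,j\ge1}(a/2)^i(b/2)^j\langle U_i(\xi,\tau)U_j(\zeta,\tau)\rangle .$$
Terms with $i+j$ odd vanish, and terms with $i=j$ are symmetric in $\xi$ and $\zeta$. Below total degree six, only $(3,1)$ and $(1,3)$ contribute to $\omega-\tilde\omega$. We have
$$\langle U_3(\xi,\tau)U_1(\zeta,\tau)\rangle=-\tfrac8{45}(\xi\zeta+\xi^3\zeta),\qquad \xi\zeta(\zeta^2-\xi^2)=4g(x/n,y/n).$$
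Therefore
$$n(\omega-\tilde\omega)=\tfrac2{45}ab(a^2-b^2)\,g(x/n,y/n)+O\big(a^6|x-y|/n\big).$$
The remainder has this form because it vanishes on the diagonal and its derivatives in $\xi$ and $\zeta$ are $O(a^6)$. Now apply (12). ∎

Let $\nu$ and $\tilde\nu$ be the laws of $(X\wedge K,Y\wedge K)$ under the densities $\omega/n$ and $\tilde\omega/n$. Put $\Lambda(K)=\omega_0\Delta^2K^4\varphi(K/n)/24$.

**Lemma 11.** *If $K\le n$ and $\theta K\to0$, the Bayes error between $\nu^{\otimes n}$ and $\tilde\nu^{\otimes n}$ is $\Phi(-\sqrt{\Lambda(K)})+o(1)$.*

**Proof.** Let $\kappa=K/n$ and $\chi^2=\int(d\tilde\nu/d\nu-1)^2d\nu$. We again pass to subsequences. If $n\theta\to0$, apply Lemma 10(b) with $R=n$. If $n\theta$ is bounded away from zero, then $\kappa\to0$ and we take $R=K$.

The square $[0,K)^2$ contributes
$$\omega_0\Delta^2n^4\Big[\int_0^\kappa\!\!\int_0^\kappa g^2+o(\kappa^4)\Big]$$
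to $n\chi^2$. The atom at $(K,K)$ has the same mass under both laws.

If $K<n$, two edges remain. On the edge $y=K$, the measure $n\nu$ has density
$$\int_K^n\omega\,dy=1-\int_0^K\omega\,dy=(1-\kappa)(1+o(1)),$$
and $n(\tilde\nu-\nu)$ has density
$$\int_0^K(\omega-\tilde\omega)\,dy=-\int_K^n(\omega-\tilde\omega)\,dy .$$

When $n\theta\to0$, the last quantity equals
$$\omega_0\Delta n^2\Big[\int_0^\kappa g(x/n,t)\,dt+o\big(\kappa^2(1-\kappa)\big)\Big].$$
Here we use the integral over $[0,K]$ if $\kappa\le1/2$, and the one over $[K,n]$ otherwise. Since $n\omega_0\to1$, the two edges together produce the second term of $\varphi$.

When $n\theta$ is bounded away from zero, the edges contribute $O(\omega_0^2\Delta^2K^5)=o(\omega_0\Delta^2K^4)$. The second term of $\varphi$ is then negligible as well.

In both cases $n\chi^2=4\Lambda(K)(1+o(1))$. The same estimates show that $d\tilde\nu/d\nu\to1$ uniformly, because $\Delta K\to0$.

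The log-likelihood ratio is thus a sum of independent, uniformly small terms. By Taylor expansion, its means under the two hypotheses are $\pm\frac12n\chi^2(1+o(1))$, and its variance is $n\chi^2(1+o(1))$. If $\Lambda(K)$ has a finite positive limit, the claim follows from Lindeberg's theorem. If the limit is $0$ or $\infty$, it follows from Pinsker's or Chebyshev's inequality, respectively. ∎

## F Proofs of Theorem 6, Corollary 7 and Proposition 8

Write $\theta=\theta_b$. By (9),
$$\Lambda_{\rm noisy}\asymp k^4\theta^3\min(1,n\theta)^5. \tag{13}$$
So Corollary 7 follows from Theorem 6.

To prove uniformity, it suffices to treat sequences with $k\to\infty$ along which $\theta$ and the other quantities below converge in $[0,\infty]$. By symmetry, we compute probabilities with voter 1 as the expert.

### F.1 The case $\theta\to\theta_\infty\in(0,\infty)$

Both $\Lambda_{\rm noisy}$ and $\Lambda_{\rm sharp}$ diverge. The twist vote has vanishing error by Theorem 4.

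### F.2 The case $\theta\to\infty$

Here $q\to0$, $\gamma:=p/q\to0$ and $\Lambda_{\rm noisy}\to\infty$. Let $\Lambda_\infty$ be the limit of $\Lambda_{\rm sharp}=\gamma^2kq^3/2$.

For $v\in S_m$, the term $\pi=e$ and the inequality $d(\pi,v)\ge\ell(v)-\ell(\pi)$ give
$$q^{\ell(v)}\le F(v)\le q^{\ell(v)}\psi_m(\gamma)\le q^{\ell(v)}(1-\gamma)^{-m}. \tag{14}$$

**The number of twists.** Suppose that $\Lambda_\infty>0$, so that $kq^3\to\infty$. Let $N^-=\sum_s\mathbf 1\{E_s\}$, and let $N^+$ count the twists that begin in the first $k$ positions. Then $N^-\le N\le N^+$. By (4), (5) and (14), all three have mean $2kq^3(1+o(1))$.

For $s\ne s'$ we have $P(E_s\cap E_{s'})\le4q^6$. Indeed, the events are disjoint if $|s-s'|<4$, and otherwise they prescribe disjoint sets of the variables $V'_j$. Chebyshev's inequality for $N^-$ and Markov's inequality for $N^+-N^-$ now show that all three counts are $2kq^3(1+o_P(1))$.

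**Upper bound.** Score a twist $+1$ if it points to the expert and $-1$ otherwise. By Lemma 3 and (14), its mean is
$$\beta=\frac{F(2413)-F(3142)}{F(2413)+F(3142)}\sim\frac\gamma2 .$$
If $\Lambda_\infty>0$, then $\beta^2N\to\Lambda_\infty$ in probability. By the Berry–Esseen theorem, the error of the twist vote tends to $\Phi(-\sqrt{\Lambda_\infty})$. The same holds for a majority of all $N^+$ twists. If $\Lambda_\infty=0$, we use only that the vote has error at most $1/2$.

**Lower bound.** Reveal all cut points, together with the patterns of all segments that begin in the first $k$ positions. This determines $W_k$. Let $\mathcal C$ record the cut points and which of the revealed segments are twists. Its law is the same under both hypotheses, and given $\mathcal C$ the patterns are independent.

By Lemma 2(b), a segment of length at most four that is not a twist has the same conditional law under both hypotheses. For any segment of length $m$, the likelihood ratio is $F(v)/F(v^{-1})$. By (14), its logarithm is at most $2m\gamma$ in absolute value once $\gamma\le1/2$.

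Two laws whose log-ratio is bounded by $t$ have Hellinger affinity at least $1/\cosh(t/2)\ge1-t^2/8$. Affinities multiply over independent coordinates, and $\mathrm{TV}^2\le2(1-\text{affinity})$. So for any collection of segments with lengths $m_i$, the conditional total variation distance is at most $\gamma(\sum_im_i^2)^{1/2}$.

An indecomposable $v\in S_m$ has a connected inversion graph, so $\ell(v)\ge m-1$. For $q,\gamma\le1/2$, inequality (14) gives
$$\sum_{v\text{ indecomposable}}F(v)\le2^m(2q)^{m-1}\psi_m(1/2)\le2(8q)^{m-1}.$$
By (4) and Jensen's inequality, the revealed segments of length at least $m_0$ therefore contribute expected total variation
$$O\big(\gamma\sqrt{kq^{m_0-1}}\big).$$

If $\Lambda_\infty=0$, taking $m_0=4$ shows that $\varepsilon^*\to1/2$. If $0<\Lambda_\infty<\infty$, take $m_0=5$. The long segments then contribute $O(\sqrt q)=o(1)$, which leaves only the $N^+$ twists. Majority is the Bayes rule for these, so $\varepsilon^*\ge\Phi(-\sqrt{\Lambda_\infty})-o(1)$. If $\Lambda_\infty=\infty$, no lower bound is needed.

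Sections F.1 and F.2 also prove the first assertion of Proposition 8.

### F.3 The case $\theta\to0$

Here $\Lambda_{\rm sharp}\to\infty$. By Lemma 1, we may take $\sigma_0$ uniform.

Suppose first that $k\theta\to0$. Put $K_-=k-k^{2/3}$ and $K_+=\min(n,k+k^{2/3})$. With probability $1-o(1)$, each voter has at most $k$ stamps below $K_-$ and at least $k$ stamps below $K_+$.

On this event, the lists and the sorted stamps determine the data censored at $K_-$, and the data censored at $K_+$ determine the lists. The sorted stamps are independent of the rankings and of the hypothesis. Lemmas 9 and 11 therefore give
$$\Phi\big(-\sqrt{\Lambda(K_+)}\big)-o(1)\le\varepsilon^*\le\Phi\big(-\sqrt{\Lambda(K_-)}\big)+o(1).$$
Since $\varphi$ is positive and continuous on $[0,1]$, we have $\Lambda(K_\pm)\sim\Lambda_{\rm noisy}$, as required.

If instead $k\theta$ is bounded away from zero, then $\Lambda_{\rm noisy}\to\infty$ by (13). Truncate both lists to length $k'=\lceil\theta^{-7/8}\rceil$, which is eventually at most $k$. Then $k'\theta\to0$ and $\Lambda(k')\asymp\theta^{-1/2}\to\infty$. The preceding argument gives $\varepsilon^*\to0$. This proves Theorem 6. ∎

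### F.4 The position rule

Let $k=o(\min\{n,1/\theta\})$, so that $\omega_0k\to0$ and $\Delta k\to0$. If $\Lambda_{\rm noisy}\to0$, then $\mathrm{TV}\to0$ in Lemma 1. The position rule treats the voters symmetrically, so its error tends to $1/2$.

Otherwise $\omega_0k^2\asymp\Lambda_{\rm noisy}/(\Delta k)^2\to\infty$. Apply Lemma 9 with $K=2k$, and consider
$$T'=\sum_i(X_i-Y_i)\mathbf 1\{X_i,Y_i<k\}.$$
In the independent model, Lemma 10 gives
$$ET'=\tfrac12\iint_{[0,k]^2}(x-y)(\omega-\tilde\omega)\sim\frac{\omega_0\Delta k^4}{12},\qquad\operatorname{Var}T'\sim\frac{\omega_0k^4}6 .$$
Each summand is at most $k=o(\sqrt{\operatorname{Var}T'})$ in absolute value. Hence $T'$ is asymptotically normal, and its standardized mean is asymptotic to $\sqrt{\Lambda_{\rm noisy}}$.

It remains to compare $T$ with $T'$. Choose $r\le k$ with $\sqrt k\ll r\ll\omega_0^{-1/2}$. The $j$th stamp has the form $n\Gamma_j/\Gamma_{n+1}$, where the $\Gamma_j$ are partial sums of independent standard exponential variables. By Kolmogorov's inequality, with probability $1-o(1)$ every position $j\le k$ has its stamp within $r$ of $j$.

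On this event, an item in $[0,k-r]^2$ contributes at most $2r$ to $|T-T'|$. An item in $[0,k+r]^2\setminus[0,k-r]^2$ contributes at most $2k$, and the other items contribute nothing. The two regions contain $O_P(\omega_0k^2)$ and $O_P(\omega_0kr)$ items, respectively. Thus
$$|T-T'|=O_P(r\omega_0k^2)=o_P\big(\sqrt{\omega_0}\,k^2\big).$$
The position rule therefore has error $\Phi(-\sqrt{\Lambda_{\rm noisy}})+o(1)=\varepsilon^*+o(1)$. This completes the proof of Proposition 8. ∎
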